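# Ultra High-dimensional Multivariate Posterior Limits under Shrinkage Priors: Covariance Inflation and Tyler's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global-local priors for multivariate regression often scale each row of the coefficient matrix by the unknown error covariance. Their heavy tails are meant to leave large signals alone. Existing contraction theory requires $sq$, the number of active rows times the number of responses, to be negligible compared with the sample size $n$. We study the posterior when $sq$ is of order $n$, where both parameters can still be estimated consistently in spectral norm. For nearly orthogonal designs we find its exact limit: the covariance solves a regularized M-estimating equation in which the true coefficient rows act as data. For general designs we give a necessary and sufficient condition for consistency of the covariance, and we locate a phase transition at $n/q$ active rows per signal dimension. A strong rank-one signal with equal row lengths is multiplied by $\min(1,n/(sq))$ in the nearly orthogonal case, whatever the polynomial tail of the prior.

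## 1. Introduction

Studies in genomics and imaging often relate many responses to a far larger number of regressors. Few regressors matter, and those that do may act on the responses in similar ways, for instance through a common pathway. The coefficient matrix then has few nonzero rows, and these rows point in similar directions.

In frequentist theory for group penalties, the directions of the rows play no role. With $n$ observations, $p$ regressors, $q$ responses and $s$ active rows, the group lasso has squared Frobenius error of order $s(q+\log p)/n$ (Lounici et al., 2011).

Bayesian rates have the same feature. Gao et al. (2020) obtained the minimax rate without estimating a covariance. Ning et al. (2020) and Shen and Deshpande (2022) treated spike-and-slab priors with unknown covariance. Bai and Ghosh (2018) introduced the multivariate Bayesian model with shrinkage priors (MBSP). Building on Song and Liang (2023), Zhang and Ghosh (2019) showed that its extension to an unknown covariance contracts at the rate
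$$\sqrt{s\log p/n}\ \vee\ \sqrt{q^2\log n/n}\ \vee\ \sqrt{sq\log n/n},$$
provided that $q\lesssim\log p$. None of these rates tends to zero when $sq$ is of order $n$. Sarkar et al. (2023) obtained spectral norm consistency for $q=o(n)$, but with $p=o(n)$ and a ridge prior whose variance is large relative to the true signal.

In the extended MBSP model, one matrix $\Sigma$ describes both the noise and the prior shape of the coefficient rows. This suggests a question. *What does the posterior learn about $\Sigma$ from the directions of the signals, and what does that do to the signals?*

We answer it for $\log p\prec q$ and $sq\lesssim n$. A strong row has the weight of about $q$ observations on $\Sigma$, so $s$ aligned rows compete with the whole sample when $sq\simeq n$. They inflate $\Sigma$ in their own direction. This makes them look smaller, so they are shrunk more, which inflates $\Sigma$ further. We identify the equilibrium of this feedback and prove that the posterior concentrates there. We also characterize when the feedback is harmless and when it absorbs a fixed fraction of the signal.

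The closest earlier work that we know is Arashi and Sadeghkhani (2026), on outliers in the *errors*. With the dimensions fixed, they show that a diverging outlier leaves an angular Gaussian factor in the posterior, and that about $n/q$ aligned outliers make the precision matrix degenerate. The observation that a heavy-tailed scale mixture forgets lengths but keeps directions appears there. Our model is correctly specified, the dimensions grow, signals need not be large, and we obtain the limit on both sides of the transition. The effect also differs from the univariate variance biases studied by Moran et al. (2019) and Wakayama (2026), which are downward.

Our limiting equation belongs to the family of M-estimators of scatter (Tyler, 1987; Kent and Tyler, 1991). Its regularized versions, with their subspace conditions for existence, were studied by Ollila and Tyler (2014) and Sun et al. (2014). The geodesic convexity that we use comes from this literature (Wiesel, 2012).

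Section 2 gives the posterior limit and the criterion for consistency. Section 3 treats strong signals, Section 4 works out examples, and Section 5 concludes. Proofs and lemmas are in the Appendix.

## 2. Posterior Limit

### 2.1 Problem Setting

Consider the model
$$Y=XB+E\Sigma^{1/2},\tag{1}$$
where $Y$ is $n\times q$, $X$ is a fixed $n\times p$ matrix, and $E$ has independent standard normal entries. The extended MBSP prior on the rows $B_j$ and on $\Sigma$ is
$$B_j\mid\xi_j,\Sigma\overset{ind}{\sim}\mathcal N_q(0,\tau\xi_j\Sigma),\qquad \xi_j\overset{iid}{\sim}\pi,\qquad \Sigma\sim\mathcal{IW}_q(\nu,\Phi).\tag{2}$$
The data have the law $P_0$ given by (1) with parameters $(B_0,\Sigma_0)$. We write $b_j$ for the $j$th row of $B_0$, and put
$$S=\{j:b_j\ne0\},\qquad s=|S|\ge1,\qquad \gamma=sq/n.$$
Everything except the density $\pi$ may depend on $n$.

### 2.2 Notations

We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, $a_n\prec b_n$ for $a_n=o(b_n)$, and $a_n\simeq b_n$ when the two sequences have the same order. The letters $c,C$ denote positive constants that may change between lines. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $|A|$ is the determinant. Inequalities between symmetric matrices refer to the positive semidefinite order.

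A statement holds *with high posterior probability* (w.h.p.p.) if its posterior probability tends to one in $P_0$-probability. In such statements, $o(1)$ stands for a term bounded by a deterministic null sequence. Finally,
$$\Lambda=\log(1/\tau),\qquad L=\log(3+\|B_0\|_F).$$

### 2.3 Conditions for the Posterior Limit

**Assumption 1.** *Prior:*

- $A_1(1)$: $c\,\xi^{-r'}\le\pi(\xi)\le C\xi^{-r}$ for all large $\xi$, where $1<r\le r'$.
- $A_1(2)$: $(np\tau)^{r-1}\le p^{-(1+u)}$ for some fixed $u>0$.
- $A_1(3)$: $q\le\nu\lesssim q$ and $cI\le\Phi\le CI$.

**Assumption 2.** *Dimensions and true parameters:*

- $A_2(1)$: $p\ge n$, $\ sq\lesssim n$ and $q^2\log n\prec n$.
- $A_2(2)$: $L\lesssim\log n$, $\ L\prec\Lambda$ and $L^2\Lambda\prec q$.
- $A_2(3)$: $cI\le\Sigma_0\le CI$.

**Assumption 3.** *Design:* There are an integer $\bar p\succ nL/\sqrt{q\Lambda}$ and a bounded sequence $\delta_n\ge0$ such that
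$$(1+\delta_n)^{-1}I\le X_T^\top X_T/n\le(1+\delta_n)I\qquad\text{whenever }|T|\le\bar p .$$

**Remark 2.1.** Condition $A_1(1)$ holds for the Student's $t$, TPBN, horseshoe, GDP and horseshoe+ priors. Condition $A_1(2)$ includes the whole range of $\tau$ in Theorem 3 of Zhang and Ghosh (2019), where $\Lambda\simeq\log p$. In that range, and for bounded $\|B_0\|_F$, $A_2(2)$ reduces to $\log p\prec q$. Large signals are also allowed. For example, one may take $q\simeq n^{0.4}$, $s\simeq n^{0.6}$, $\log p\simeq n^{0.3}$ and any $B_0$ of polynomial size.

**Remark 2.2.** By $A_2(2)$, one can choose $\bar p$ with $\bar p\log p\prec n$. Assumption 3 therefore holds with probability tending to one if $X$ has i.i.d. centered Gaussian rows whose covariance has eigenvalues bounded away from $0$ and $\infty$. For identity covariance it holds with $\delta_n\to0$.

**Remark 2.3.** Both parameters are estimable under these assumptions. Let $P_T$ be the projection on the span of $X_T$. Let $\tilde B$ minimize $\max_{|T|\le2s}\|P_T(Y-XB)\|$ over matrices with at most $s$ nonzero rows. Then
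$$\|X(\tilde B-B_0)\|\le2\max_{|T|\le 2s}\|P_TE\Sigma_0^{1/2}\|=O_P\big(\sqrt{s\log p+q}\big)=o_P(\sqrt n).$$
Hence $\tilde B$ and its residual covariance matrix are consistent in spectral norm.

The limit of the posterior is described by the equations
$$\Sigma_*=\Sigma_0+\sum_{j\in S}\kappa_j^*\,b_j^\top b_j,\qquad \kappa_j^*=\frac1{1+(n/q)\,b_j\Sigma_*^{-1}b_j^\top}.\tag{3}$$
They have exactly one positive definite solution (Lemma 1). Let $B_*$ have rows $(1-\kappa_j^*)b_j$ for $j\in S$ and zero rows elsewhere.

**Theorem 1.** *Under Assumptions 1–3, w.h.p.p.,*
$$\|\Sigma^{-1}-\Sigma_*^{-1}\|_F^2\le C\delta_n+o(1),\qquad \|B-B_*\|^2\le\{C\delta_n+o(1)\}(\|\Sigma\|+\|\Sigma_*\|),$$
*and $\|\Sigma\|+\|\Sigma_*\|\le C(1+\|B_0\|^2)$.*

*In particular, if $\delta_n\to0$, then $\|B-B_*\|=o(1+\|B_0\|)$ w.h.p.p. If also $\|\Sigma_*\|\lesssim1$, then $\|\Sigma-\Sigma_*\|_F+\|B-B_*\|=o(1)$ w.h.p.p.*

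**Remark 2.4.** The limit does not involve $\pi$, $\tau$, $\nu$ or $\Phi$. No choice of tail index or global parameter within our assumptions changes it. Since $\Sigma_*\ge\Sigma_0$, the bias in the covariance is upward.

**Remark 2.5.** The number $1-\kappa_j^*$ is the fraction of row $j$ that the posterior keeps. Equations (3) give
$$\sum_{j\in S}(1-\kappa_j^*)=\frac nq\operatorname{tr}(I-\Sigma_0\Sigma_*^{-1})\le\frac nq\operatorname{rank}(B_0).$$
Thus the limit fits at most $n/q$ effective regressors per dimension of the signal, however strong the signal is.

The proof, given in the Appendix, begins by integrating out $B$. This leaves a centered matrix normal model, which does not contain $P_0$. As in Kleijn and van der Vaart (2006), one expects concentration near a Kullback–Leibler projection, and (3) describes that projection when $\delta_n=0$. The main difficulty is to control the $p-s$ inactive rows with an error of $o(n)$ in the log-likelihood. We proceed in four parts:

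1. We bound the marginal likelihood from below, with the correct constant in the exponent.
2. We bound the effective number of fitted rows, using tests that are invariant to $\Sigma$.
3. We expand the likelihood in the large local scales and integrate out the effect of the small ones.
4. We pass from the local scales back to $B$.

### 2.4 A Criterion for Posterior Consistency

Consistency can be decided without near orthogonality. Define
$$\Delta_n=\Big\|\sum_{j\in S}\frac{b_j^\top b_j}{1+(n/q)\|b_j\|^2}\Big\|.$$

**Theorem 2.** *Under Assumptions 1–3, $\|\Sigma-\Sigma_0\|=o(1)$ w.h.p.p. if and only if $\Delta_n\to0$. In that case also $\|B-B_0\|=o(1)$ w.h.p.p. If $\Delta_n\gtrsim1$, then $\lambda_{\max}(\Sigma-\Sigma_0)\ge c$ w.h.p.p.*

**Remark 2.6.** Since $\Delta_n\le\gamma$, the condition $sq\prec n$ is sufficient. It is not necessary. For strong rows with directions $v_j=b_j/\|b_j\|$, we have $\Delta_n\simeq(q/n)\|\sum_jv_j^\top v_j\|$, which is small when the directions are spread out.

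## 3. Extended MBSP Model with Strong Signals

Heavy tails are supposed to prevent the shrinkage of large signals (Carvalho et al., 2010). The next theorem shows when they do. Letting the row lengths diverge in (3) leads to the regularized Tyler equation
$$\Sigma_\infty=\Sigma_0+\frac qn\sum_{j\in S}\frac{v_j^\top v_j}{v_j\Sigma_\infty^{-1}v_j^\top},\qquad v_j=\frac{b_j}{\|b_j\|}.\tag{4}$$

**Theorem 3.** *Let Assumptions 1–3 hold, and fix $\varepsilon\in(0,1)$.*

*(a) Suppose that every nonzero subspace $\mathcal V\subseteq\mathbb R^q$ satisfies*
$$\frac qn\,\#\{j\in S:\operatorname{dist}(v_j,\mathcal V)\le\varepsilon\}\le\dim\mathcal V-\varepsilon.$$
*Then $\|\Sigma\|+\|B-B_0\|\le C$ w.h.p.p. If moreover $\delta_n\to0$ and $\min_{j\in S}n\|b_j\|^2/q\to\infty$, then (4) has a unique positive definite solution, and w.h.p.p.*
$$\|B-B_0\|=o(1),\qquad\|\Sigma-\Sigma_\infty\|_F=o(1).$$

*(b) Suppose that some subspace $\mathcal V$ satisfies*
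$$\frac qn\,\#\{j\in S:v_j\in\mathcal V\}\ge\dim\mathcal V+\varepsilon.$$
*Suppose also that $\max_{j\in S}\|b_j\|\lesssim\min_{j\in S}\|b_j\|$ and $\|B_0\|\gtrsim1$. Then w.h.p.p.*
$$\|B-B_0\|\ge c\|B_0\|,\qquad\|\Sigma\|\ge c\|B_0\|^2 .$$

**Remark 3.1.** The subspace condition in (a) always holds if $\gamma\le1-\varepsilon$. The one in (b) holds if $\gamma\ge\operatorname{rank}(B_0)+\varepsilon$. For rank-one signals with comparable rows, the transition is therefore at $sq=n$, for every design satisfying Assumption 3.

## 4. Examples

Take $\Sigma_0=I$ and $\delta_n\to0$. The numbers below are computed from (3), not simulated.

**Aligned rows.** Let $b_j=\pm\beta v$ for a unit row vector $v$, and put $w=\|B_0\|^2=s\beta^2$. Then
$$\Sigma_*=I+(\sigma-1)v^\top v,\qquad B_*=\Big(1-\frac{\sigma-1}w\Big)B_0,$$
where $\sigma$ is the positive root of $(\sigma-1)(\gamma\sigma+w)=\gamma\sigma w$.

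*Table 1. The value of $\sigma$ and, in parentheses, the fraction of $B_0$ that is kept. Both would equal 1 for a consistent posterior.*

| | $w=10$ | $w=100$ | $w\to\infty$ |
|---|---|---|---|
| $\gamma=1/2$ | 1.84 (0.92) | 1.98 (0.99) | $2$ (1) |
| $\gamma=1$ | 3.70 (0.73) | 10.5 (0.90) | $\sim\sqrt w$ (1) |
| $\gamma=2$ | 6.74 (0.43) | 52.0 (0.49) | $\sim w/2$ (1/2) |

Let $w\to\infty$, subject to $A_2(2)$, and let $\gamma\to\gamma_0$. If $\gamma_0<1$, Theorem 1 shows that the posterior recovers $B_0$ but multiplies the noise variance along $v$ by $1/(1-\gamma_0)$. If $\gamma_0>1$, it gives
$$\|B-B_0/\gamma_0\|=o(\|B_0\|)\qquad\text{w.h.p.p.}$$

**Spread rows.** Keep $n,p,q,s$ and all row lengths, but divide the rows equally among $\ell$ orthogonal directions. Each direction obeys the equation above with $(\gamma/\ell,w/\ell)$ in place of $(\gamma,w)$. Since $\Delta_n\le\gamma/\ell$, the posterior is consistent when $\ell\to\infty$. Sparsity and signal strength alone therefore do not determine consistency.

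## 5. Conclusion and Future Work

When $sq$ is of order $n$, the extended MBSP posterior treats the coefficient rows as additional data on the error covariance. We have found the resulting limit, a criterion for consistency, and the point at which heavy tails stop protecting strong signals. Zhang and Ghosh (2019) asked whether the scale-invariant prior should be adopted, because it may underestimate the noise. With many responses and aligned signals, it overestimates the noise, by a factor that can be unbounded.

Some questions remain open. For correlated designs we have the consistency criterion and the threshold, but not the exact limit. Theorem 3 also leaves out configurations between its two subspace conditions, although Theorem 1 covers them when $\delta_n\to0$. Finally, it would be useful to know whether giving the rows a separate, learned shape matrix restores consistency.

## Appendix

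Multiplying $Y$ and $B$ on the right by $\Sigma_0^{-1/2}$, and transforming $\Sigma$ and $\Phi$ accordingly, preserves (1)–(4). It changes the hypotheses and conclusions only through constants. We therefore assume $\Sigma_0=I$, and we take $n$ large.

We use three standard Gaussian bounds (Vershynin, 2018). Here $e$ is a standard normal vector and $Z$ is an $a\times b$ standard normal matrix.

- **(G1)** For symmetric $F$ and any vector $z$, with probability at least $1-4e^{-t}$,
$$|e^\top Fe-\operatorname{tr}F+2z^\top e|\le C\big\{\sqrt{(\|F\|_F^2+\|z\|^2)t}+\|F\|t\big\}.$$
- **(G2)** If $a\ge b$, all singular values of $Z$ lie within $C(\sqrt b+t)$ of $\sqrt a$ with probability at least $1-2e^{-t^2}$.
- **(G3)** $\mathbb E\|FZ\|\le C(\|F\|_F+\sqrt b\,\|F\|)$.

**Notation for the proofs.** Let $x=X/\sqrt n$, with columns $x_j$, and let $M=xB_0$. Thus $Y=\sqrt nM+E$. Put
$$\lambda=1+\delta_n,\qquad g_j=n\tau\xi_j,\qquad\kappa_j=(1+g_j)^{-1},\qquad\Omega=\Sigma^{-1},\qquad W_\kappa=\sum_{j\in S}\kappa_jb_j^\top b_j .$$
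For an index set $T$, let $D_T=\operatorname{diag}(g_j:j\in T)$ and
$$K_T=I+x_TD_Tx_T^\top,\qquad A_T=K_T^{-1},\qquad H_T=I-A_T .$$
Let $f_T$ be the density at $Y$ of the centered matrix normal law with row covariance $K_T$ and column covariance $\Sigma$. We drop the subscript when $T=\{1,\dots,p\}$. With $f_0$ the true density and $\Pi$ the prior, the posterior of $(g,\Omega)$ is proportional to $(f/f_0)\,d\Pi$.

Fix an integer $m$ with
$$nL/\sqrt{q\Lambda}\prec m\prec n/\Lambda,\qquad 2m\le\bar p .$$
This is possible by $A_2(2)$. Note that $\Lambda\ge\log p$, $s\le m$ and $s\Lambda\prec n$. Call $T$ *admissible* if $S\subseteq T$ and $|T|\le2m$.

Let $\psi(t)=t-1-\log t$, which satisfies $\psi(t)\ge(t-1)^2/\{2(1\vee t)\}$. We apply $\psi$ to matrices through their eigenvalues. Define $Q_T=\operatorname{tr}(\Omega M^\top A_TM)$ and
$$\begin{aligned}J(\kappa,\Omega)&=\frac qn\sum_{j\in S}\psi(\kappa_j)+\operatorname{tr}\psi(\Omega)+\operatorname{tr}(\Omega W_\kappa),\qquad J_*=\min J,\\ \mathcal D_T&=\frac qn\operatorname{tr}\psi(A_T)+\operatorname{tr}\psi(\Omega)+Q_T,\\ V_T&=\frac qn\|H_T\|_F^2+\|\Omega-I\|_F^2+Q_T .\end{aligned}$$

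We record three elementary facts. First, for admissible $T$ we have $x_T^\top A_Tx_T=\{(x_T^\top x_T)^{-1}+D_T\}^{-1}$, so
$$\lambda^{-1}W_\kappa\le M^\top A_TM\le\lambda W_\kappa.\tag{A.1}$$
Second, a vector $w\in[0,1]^p$ with $\sum w_j\le m$ is a convex combination of indicators of sets of size at most $m$. For such $w$,
$$\Big\|\sum_jw_jx_jx_j^\top\Big\|\le\lambda.\tag{A.2}$$
Third, let $D$ be positive and diagonal, let $\mu^{-1}I\le G\le\mu I$, and put $\Gamma=(I+DG)^{-1}(I+D)$. Then $\Gamma-I=(D^{-1}+G)^{-1}(I-G)$ and $\Gamma^{-1}=(I+D)^{-1}(I+DG)$, so
$$\|\Gamma-I\|\le\mu(\mu-1),\qquad\|\Gamma^{-1}\|\le1+\mu.\tag{A.3}$$

Lemmas 1–4 are stated and proved at the end. Pointwise bounds involving $Y$ are understood on the event of Lemma 3.

### Proof of Theorem 1

**Part I: the marginal likelihood.** Let $k=k(g)=\#\{j\notin S:g_j>1/p\}$. By $A_1(1)$,
$$p\,\Pi(g_j>1/p)\le Cp(np\tau)^{r-1}.$$
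The logarithm of $p(np\tau)^{r-1}$ is at most $-u\log p$, and also at most $(2r-1)\log p-(r-1)\Lambda$. A convex combination of these bounds gives $p\,\Pi(g_j>1/p)\le e^{-c_1\Lambda}$ for some $c_1>0$. Hence
$$\Pi(k=0)\to1,\qquad\int e^{c_1\Lambda k}\,d\Pi\le(1+1/p)^p\le3.\tag{A.4}$$

Let $\Omega_*=\Sigma_*^{-1}$ and $g_j^*=1/\kappa_j^*-1$. From (3), $n^{-C}I\le\Omega_*\le I$, $g_j^*\le n^C$ and
$$\|\Omega_*-I\|_F^2\le\operatorname{tr}(I-\Omega_*)=\operatorname{tr}(\Omega_*W_{\kappa^*})=\frac qn\sum_{j\in S}(1-\kappa_j^*)\le\gamma .$$
For a large constant $C_1$, consider the set where
$$k=0,\qquad g_j-g_j^*\in[1/p,2/p]\ \ (j\in S),\qquad\Omega_*\le\Omega\le\Omega_*+n^{-C_1}I .$$
Each constraint on an active $g_j$ has prior probability at least $e^{-C\Lambda}$, by $A_1(1)$. The set of allowed $\Omega$ contains a cube of side $n^{-C_1}/q$, on which the Wishart density is at least $e^{-Cq^2\log n}$. The whole set therefore has prior probability $e^{-o(n)}$.

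On this set $J\le J_*+o(1)$, $\operatorname{tr}(\Omega W_\kappa)\le\gamma+o(1)$ and $V_S\le C$. Also $K\ge K_S$ and $\operatorname{tr}(K-K_S)\le\lambda$, so $f\ge e^{-q\lambda/2}f_S$. Since $\sqrt q\operatorname{tr}H_S\le s\sqrt q\prec n$, Lemmas 2 and 3 give
$$\int\frac f{f_0}\,d\Pi\ge\exp\Big[-\frac n2\{J_*+2\gamma\delta_n+o(1)\}\Big]\ge e^{-C_2nL}.\tag{A.5}$$
The last step uses Jensen's inequality:
$$J_*\le\min_\kappa J(\kappa,I)=\frac qn\sum_{j\in S}\log\Big(1+\frac nq\|b_j\|^2\Big)\le\gamma\log\Big(1+\frac{\|B_0\|_F^2}\gamma\Big)\lesssim L.$$

**Part II: the effective number of rows.** By (A.4), (A.5) and Markov's inequality, $k\le C_3nL/\Lambda$ w.h.p.p. for a large constant $C_3$. For each $N\subseteq S^c$ of at most this size, put
$$d=|N|+\lceil C_4nL/q\rceil\prec n,\qquad h=\sqrt{C_4nLd/q}.$$
Apply Lemma 4 to a space of dimension $s+d$ containing the columns of $x_{S\cup N}$. Let $\phi$ be the maximum of the resulting tests. There are at most $e^{2C_3nL}$ of them, so $\mathbb E_0\phi\to0$ for large $C_4$.

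Suppose that $\{j\notin S:g_j>1/p\}=N$ and $\operatorname{tr}H\ge h+s+q+\lambda$. The matrix $R_0=K-K_{S\cup N}$ has trace at most $\lambda$, and norm at most $\lambda/m$ by (A.2). Hence $\operatorname{tr}H_{S\cup N}\ge h+s+q$. If $r_i$ are the eigenvalues of $A_{S\cup N}R_0$, then
$$\int f^2/f_{S\cup N}\,dY=\prod_i(1-r_i^2)^{-q/2}\le e^{q\lambda}.$$
By Cauchy–Schwarz, $\int(1-\phi)f\,dY\le\exp\{(q\lambda-c_0C_4nL)/2\}$. For large $C_4$, (A.5) shows that such parameters have vanishing posterior probability. Since $s+q+\lambda\lesssim h$, we obtain w.h.p.p.
$$q(\operatorname{tr}H)^2\le CnL\,(k+nL/q),\qquad\operatorname{tr}H\le CnL/\sqrt{q\Lambda}\prec m.\tag{A.6}$$

For any weights $0\le w_j\le\min(g_j,1)$ with $\sum w_j\le m$, monotonicity and (A.2) give $\operatorname{tr}H\ge\sum w_j/\{\lambda(1+\lambda)\}$. So (A.6) implies $\sum_j\min(g_j,1)\le\eta m$ for a deterministic $\eta\to0$. From now on put
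$$T=S\cup\{j:g_j>\eta\},\qquad R=K-K_T .$$
Then $T$ is admissible, $\|R\|\le\lambda\eta$ by (A.2), and $A_T/(1+\lambda\eta)\le A\le A_T$.

Given $(g,Y)$, we have $\Sigma\sim\mathcal{IW}_q(n+\nu,\Psi)$ with $\Psi=\Phi+Y^\top AY$. Moreover,
$$Y^\top A_TY=E^\top(I-P_T)E+(\sqrt nM+P_TE)^\top A_T(\sqrt nM+P_TE).$$
Lemma 3 therefore gives
$$\Psi/n\ge(1-o(1))I,\qquad\|\Psi/n\|=(1+o(1))(1+\|M^\top A_TM\|).\tag{A.7}$$
By (G2), $\Sigma$ lies between $(1\pm o(1))\Psi/n$ w.h.p.p., so (A.7) also holds for $\Sigma$. With (A.1), it follows that w.h.p.p.
$$\Omega\le4I,\qquad\|W_\kappa\|\le C\|\Sigma\|,\qquad\|\Sigma\|\le C(1+\|B_0\|^2).$$
The bound $\|\Sigma_*\|\le1+\|B_0\|^2$ is immediate from (3).

**Part III: concentration near the minimum of $J$.** Let $\mathcal G$ be the set of $(g,\Omega)$ satisfying (A.6) and $\Omega\le4I$. On $\mathcal G$ put $\bar A=A_T-A$. Then $0\le\bar A\le\lambda\eta A_T$ and $\bar A\le H$. Since $K_T\ge I$,
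$$|A|/|A_T|=|I-\bar A^{1/2}K_T\bar A^{1/2}|\le|I-\bar A|.$$
Let $\rho=\mathbb E_0(f/f_T)$. Because $\|\Omega\otimes\bar A\|\le1/2$, Gaussian integration gives
$$2\log\rho\le q\log|I-\bar A|-\log|I-\Omega\otimes\bar A|+2n\operatorname{tr}(\Omega M^\top\bar AM).$$
For eigenvalues $a$ of $\bar A$ and $\omega$ of $\Omega$, we have $\log\{(1-a)/(1-\omega a)\}\le2|\omega-1|a$. Summing over all pairs yields
$$2\log\rho\le2\sqrt{qV_T}\operatorname{tr}H+2\lambda\eta nV_T .$$
With $\zeta=\sqrt{L/\Lambda}\to0$, (A.6) gives
$$\frac{\sqrt{qV_T}\operatorname{tr}H}n\le\zeta V_T+\frac{q(\operatorname{tr}H)^2}{\zeta n^2}\le\zeta V_T+C\zeta\Lambda\Big(\frac kn+\frac Lq\Big).$$
Combine these bounds with Lemma 3 and with $V_T\le8(\mathcal D_T-J_*)+C$ from Lemma 2. Uniformly on $\mathcal G$,
$$\frac f{f_0}\le\exp\Big[-\frac n2\big\{J_*+(1-o(1))(\mathcal D_T-J_*)-o(1)\big\}\Big]\cdot\frac{e^{c_1\Lambda k}f}{\rho f_T}.$$
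By (A.4), the prior integral of the last factor over $\mathcal G$ has $P_0$-expectation at most 3. Dividing by (A.5), we see that $\mathcal D_T-J_*>2\gamma\delta_n+\epsilon$ has vanishing posterior probability for each fixed $\epsilon>0$. Lemma 2 now gives, w.h.p.p.,
$$V_T\le C,\qquad J(\kappa,\Omega)\le J_*+C\delta_n+o(1).\tag{A.8}$$
Lemma 1(i) proves the assertion about $\Sigma^{-1}$.

**Part IV: the coefficients.** Given $(g,\Sigma,Y)$,
$$B=\hat B+n^{-1/2}\Upsilon^{1/2}Z\Sigma^{1/2},\qquad\hat B=n^{-1/2}Dx^\top AY,\qquad\Upsilon=(D^{-1}+x^\top x)^{-1},$$
where $Z$ is standard normal. Put $G=x_T^\top(I+R)^{-1}x_T$. Its eigenvalues lie in $[1/\mu,\mu]$ for $\mu=\lambda(1+\lambda\eta)$.

The diagonal block of $\Upsilon$ on $T$ is $(D_T^{-1}+G)^{-1}$, and its block on $T^c$ is at most $D_{T^c}$. Thus $\|\Upsilon\|\le C$ and $\operatorname{tr}\Upsilon\le Cm$. By (G3), $\|B-\hat B\|=o(\|\Sigma\|^{1/2})$ w.h.p.p.

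Next, $\|\hat B_{T^c}\|^2\le\eta\|R\|\|\Psi\|/n=o(\|\Sigma\|)$, while
$$\hat B_T-B_{0T}=-(I+D_TG)^{-1}B_{0T}+n^{-1/2}(D_T^{-1}+G)^{-1}x_T^\top(I+R)^{-1}E.$$
The last term has norm at most $Cn^{-1/2}(\|P_TE\|+\|R\|\|E\|)=o(1)$.

Write $\kappa B_0$ for the matrix with rows $\kappa_jb_j$. Apply (A.3), extending $\Gamma$ by the identity off $T$. In spectral norm, w.h.p.p.,
$$B-B_0=-\Gamma\,\kappa B_0+o(\|\Sigma\|^{1/2}),\qquad\|\Gamma-I\|\le C\delta_n+o(1),\qquad\|\Gamma^{-1}\|\le C.\tag{A.9}$$
Consequently,
$$B-B_*=(\kappa^*-\kappa)B_0-(\Gamma-I)\kappa B_0+o(\|\Sigma\|^{1/2}).$$
Lemma 1(iii) and (A.8) bound the first term. The second is bounded using $\|\kappa B_0\|^2\le\|W_\kappa\|\le C\|\Sigma\|$. This proves the bound on $\|B-B_*\|$. The last assertion follows by inverting $\Sigma^{-1}$, whose smallest eigenvalue is then bounded away from zero. ∎

### Proof of Theorem 2

Put $t_j=1+n\|b_j\|^2/q$ and $\Xi=\sum_{j\in S}b_j^\top b_j/t_j$. Then $\|\Xi\|=\Delta_n$ and $\operatorname{tr}\Xi\le\gamma$, and each summand has norm at most $q/n$. Let $y_j$ be as in Lemma 1. By (A.8) and Lemma 1(ii), w.h.p.p.,
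$$\frac qn\sum_{j\in S}\psi(y_j)\le C.\tag{A.10}$$

**Part I: necessity.** Suppose that $\Delta_n\ge c$. By (A.10), for a small constant $\theta>0$, the rows with $y_j<\theta$ contribute at most $c/2$ to $\|\Xi\|$. The other rows satisfy $4\kappa_jt_j\ge y_j\ge\theta$. Hence $\|W_\kappa\|\ge c\theta/8$, and (A.1) and (A.7) give $\|\Sigma\|\ge1+c'$ w.h.p.p. If $\Delta_n\not\to0$, apply this along a subsequence.

**Part II: sufficiency.** Suppose that $\Delta_n\to0$. By (A.1), (A.7) and (A.9), it suffices to show that $\|W_\kappa\|=o(1)$ w.h.p.p. Choose $\alpha\to\infty$ with $\alpha\le n$ and $\alpha\Delta_n\to0$. Let $N(g)=\{j\in S:\kappa_jt_j>\alpha\}$.

We first show that $N(g)$ is small. If $j\in N(g)$, then either $y_j>\alpha/2$ or $1+(n/q)b_j\Omega b_j^\top<t_j/2$. In the second case $b_j(I-\Omega)_+b_j^\top/t_j>q/(2n)$, where $(\cdot)_+$ is the positive part. By (A.8) and (A.10), w.h.p.p.,
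$$\frac qn|N(g)|\le\frac C\alpha+2\operatorname{tr}\{(I-\Omega)_+\Xi\}\le\frac C\alpha+2\sqrt{V_T\gamma\Delta_n}\le\frac C{\sqrt\alpha}.$$

Fix $\epsilon>0$ and a set $N\subseteq S$ obeying this size bound. Let $\mathcal E_N$ be the set of $g$ satisfying (A.6), $N(g)=N$ and $\|W_\kappa\|\ge\epsilon$. For $g\in\mathcal E_N$, consider all $g'$ that agree with $g$ off $N$ and satisfy
$$\alpha(1+g_j)\le1+g_j'\le2\alpha(1+g_j),\qquad j\in N .$$
Since $\alpha(1+g_j)<t_j\le n^C$, this box for $g_N'$ has prior probability at least $e^{-Cs\Lambda}$.

The set $T$ and the matrix $R$ are the same for $g'$ as for $g$, so (A.7) applies to $\Psi'$ as well. We have $\Psi'\le\Psi$ and $W_{\kappa'}\le\alpha\Xi+W_\kappa/\alpha$. Comparing ordered eigenvalues gives
$$\frac{|\Psi'|}{|\Psi|}\le\frac{\|\Psi'\|}{\|\Psi\|}\le(1+o(1))\frac{1+\lambda\alpha\Delta_n+\lambda\|W_\kappa\|/\alpha}{1+\|W_\kappa\|/\lambda}\le1-c_\epsilon$$
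for some $c_\epsilon>0$. Also $x_j^\top Ax_j\le\lambda\kappa_j$, so Hadamard's inequality gives
$$q\log(|K'|/|K|)\le q|N|\log(1+2\lambda\alpha)=o(n).$$

The marginal likelihood of $g$ is proportional to $\mathcal L(g)=|K|^{-q/2}|\Psi|^{-(n+\nu)/2}$. We have shown that $\mathcal L(g)\le e^{-c_\epsilon n/4}\mathcal L(g')$. Averaging over the box,
$$\mathcal L(g)\le e^{-c_\epsilon n/4+Cs\Lambda}\int\mathcal L(g_N',g_{N^c})\,d\Pi(g_N').$$
Integration over $\mathcal E_N$ yields $\Pi(\mathcal E_N\mid Y)\le e^{-c_\epsilon n/4+Cs\Lambda}$. The sum over at most $2^s$ sets $N$ tends to zero. ∎

### Proof of Theorem 3

**Part (a).** We first show that every positive definite $\Omega=\Sigma^{-1}$ satisfies
$$\operatorname{tr}\psi(\Omega)+\frac qn\sum_{j\in S}\min\{0,\log(v_j\Omega v_j^\top)\}\ge\varepsilon\log(1\vee\|\Sigma\|)-C.\tag{A.11}$$
For $t\ge0$, let $\mathcal V_t$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $e^t$. If $\operatorname{dist}(v_j,\mathcal V_t)>\varepsilon$, then $v_j\Omega v_j^\top\ge\varepsilon^2e^{-t}$. Since $\mathcal V_t$ decreases in $t$,
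$$-\min\{0,\log(v_j\Omega v_j^\top)\}\le2\log(1/\varepsilon)+\int_0^\infty\mathbf 1\{\operatorname{dist}(v_j,\mathcal V_t)\le\varepsilon\}\,dt .$$
Put $\ell=\lceil\gamma\rceil+1$. The sum of the indicators, multiplied by $q/n$, is at most $\min(\ell,\dim\mathcal V_t)-\varepsilon$ when $\mathcal V_t\ne\{0\}$. It is zero otherwise. The $\ell$ largest eigenvalues of $\Sigma$ give
$$\operatorname{tr}\psi(\Omega)\ge\int_0^\infty\min(\ell,\dim\mathcal V_t)\,dt-\ell.$$
Subtracting proves (A.11).

Now let
$$\mathcal F(\Omega)=\min_\kappa J(\kappa,\Omega)=\operatorname{tr}\psi(\Omega)+\frac qn\sum_{j\in S}\log\Big(1+\frac nqb_j\Omega b_j^\top\Big).$$
The difference $\mathcal F(\Omega)-\mathcal F(I)$ is at least the left side of (A.11). By (A.8), it is at most $C$ w.h.p.p. Hence $\|\Sigma\|\le C$, and (A.9) gives $\|B-B_0\|\le C$. Likewise $\|\Sigma_*\|\le C$.

Equation (4) is the stationarity equation of
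$$\mathcal F_\infty(\Omega)=\operatorname{tr}\psi(\Omega)+\frac qn\sum_{j\in S}\log(v_j\Omega v_j^\top).$$
On $\{\mathcal F_\infty\le0\}$, which contains $I$, (A.11) bounds $\|\Sigma\|$ and hence also $\operatorname{tr}\psi(\Omega)$. A minimizer $\Omega_\infty$ therefore exists, and $I\le\Sigma_\infty\le CI$.

Any two distinct positive definite matrices lie on a curve $\Omega_1^{1/2}\Theta^t\Omega_1^{1/2}$. Along it the trace is strictly convex, the log-determinant is affine, and each remaining term is the logarithm of a sum of exponentials. So $\mathcal F_\infty$ is strictly convex along the curve, and its stationary point is unique.

If $\min_jn\|b_j\|^2/q\to\infty$, then $\mathcal F-\mathcal F_\infty$ is constant up to $o(1)$, uniformly on $\{\Omega\ge I/C\}$. Hence $\mathcal F(\Omega_\infty)\le J_*+o(1)$, and Lemma 1(i) gives $\|\Sigma_\infty-\Sigma_*\|_F\to0$. Finally,
$$\|B_*-B_0\|^2\le\|\Sigma_*\|\max_{j\in S}\kappa_j^*\to0.$$
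Theorem 1 completes the proof of (a).

**Part (b).** Let $\ell=\dim\mathcal V\le\gamma$, and let $P$ be the orthogonal projection on $\{b\,\Omega^{1/2}:b\in\mathcal V\}$. For $t>1$ define
$$\Omega'=\Omega^{1/2}\{I-(1-1/t)P\}\Omega^{1/2},\qquad N=\{j\in S:b_j\in\mathcal V,\ \kappa_j\le1/t\}.$$
Put $\kappa_j'=t\kappa_j$ on $N$ and $\kappa_j'=\kappa_j$ elsewhere. Then $\Omega'\le\Omega$, $|\Omega'|=t^{-\ell}|\Omega|$, and $\kappa_j'b_j\Omega'b_j^\top\le\kappa_jb_j\Omega b_j^\top$ for all $j$. By (A.8), w.h.p.p.,
$$-C\le J(\kappa',\Omega')-J(\kappa,\Omega)\le\ell\log t-\frac qn|N|(\log t-1).$$
For a large constant $t$, this forces $q|N|/n\le\ell+\varepsilon/2$. So at least $\varepsilon n/(2q)$ active rows in $\mathcal V$ have $\kappa_j>1/t$. They form a matrix of rank at most $\ell$, whence
$$\|\kappa B_0\|^2\ge\frac{\varepsilon n}{2q\ell t^2}\min_{j\in S}\|b_j\|^2\gtrsim s\max_{j\in S}\|b_j\|^2\ge\|B_0\|^2 .$$
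Both claims now follow from (A.9) and $\|\kappa B_0\|^2\lesssim\|\Sigma\|\lesssim1+\|B_0\|^2$. ∎

### Lemmas

**Lemma 1.** *Equations (3) have a unique solution, and $(\kappa^*,\Omega_*)$ minimizes $J$ over $\kappa\in(0,\infty)^S$ and positive definite $\Omega$. Suppose that all $\kappa_j\le1$, that $\Omega\le4I$, and that $J(\kappa,\Omega)\le J_*+\epsilon$. Put $y_j=\kappa_j\{1+(n/q)b_j\Omega b_j^\top\}$. Then*

*(i) $\|\Omega-\Omega_*\|_F^2\le10\epsilon$;*

*(ii) $(q/n)\sum_{j\in S}\psi(y_j)\le\epsilon$;*

*(iii) $\sum_{j\in S}(\kappa_j-\kappa_j^*)^2\|b_j\|^2\le6\epsilon(\|\Sigma\|+\|\Sigma_*\|)$.*

*Proof.* The sublevel sets of $J$ are compact, and its stationarity equations are (3). So a solution exists. Take any solution, and put $\theta_j=\kappa_j/\kappa_j^*$ and $\Theta=\Omega_*^{-1/2}\Omega\,\Omega_*^{-1/2}$.

Along $t\mapsto(\kappa_j^*\theta_j^t,\ \Omega_*^{1/2}\Theta^t\Omega_*^{1/2})$, the function $J$ is affine plus a sum of terms $ca^t$ with $c\ge0$. At $t=1$, such a term exceeds its tangent at $0$ by $c\psi(a)$. The total derivative at $0$ vanishes. Discarding the nonnegative contributions of $\operatorname{tr}(\Omega W_\kappa)$, we get
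$$J(\kappa,\Omega)-J(\kappa^*,\Omega_*)\ge\frac qn\sum_{j\in S}\kappa_j^*\psi(\theta_j)+\operatorname{tr}\{\Omega_*\psi(\Theta)\}.\tag{A.12}$$
Every solution is thus a strict global minimizer, which proves uniqueness.

For (i), write
$$\Omega-\Omega_*=\big[\Omega_*^{1/2}(\Theta-I)(I+\Theta)^{-1/2}\big]\big[(I+\Theta)^{1/2}\Omega_*^{1/2}\big].$$
By (A.12), the first factor has squared Frobenius norm at most $2\epsilon$. The second has squared spectral norm $\|\Omega+\Omega_*\|\le5$.

For (ii), replacing each $\kappa_j$ by $\kappa_j/y_j$ lowers $J$ by exactly $(q/n)\sum_j\psi(y_j)$.

For (iii), let $z_j=(\kappa_j-\kappa_j^*)^2/(\kappa_j+\kappa_j^*)\le1$. By (A.12), $(q/n)\sum_jz_j\le2\epsilon$. Also,
$$(\kappa_j+\kappa_j^*)\|b_j\|^2\le\frac qn\big(y_j\|\Sigma\|+\|\Sigma_*\|\big),\qquad y_j\le2+2\psi(y_j).$$
Multiply by $z_j$, sum over $j$, and use (ii). ∎

**Lemma 2.** *For admissible $T$ and $\Omega\le4I$,*
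$$J\le\mathcal D_T+\delta_n(\gamma+V_T),\qquad\mathcal D_S\le J+\delta_n\{\gamma+\operatorname{tr}(\Omega W_\kappa)\},\qquad V_T\le8(\mathcal D_T-J_*)+C .$$

*Proof.* The function $t\mapsto\psi(1/(1+t))$ is increasing, and its derivative with respect to $\log t$ is at most 1. The ordered nonzero eigenvalues of $K_S-I$ are within a factor $\lambda$ of the ordered $g_j$, $j\in S$. Together with $K_T\ge K_S$, this gives
$$\Big|\operatorname{tr}\psi(A_S)-\sum_{j\in S}\psi(\kappa_j)\Big|\le s\delta_n,\qquad\operatorname{tr}\psi(A_T)\ge\operatorname{tr}\psi(A_S)+\tfrac12(\|H_T\|_F^2-s)_+ .$$
For the second bound, compare the $s$ largest eigenvalues of $K_T$ and $K_S$, and use $\psi(a)\ge(1-a)^2/2$ for the remaining eigenvalues $a$ of $A_T$. These bounds and (A.1) prove the first two claims.

For the third, obtain $\Omega'$ from $\Omega$ by replacing each eigenvalue $\omega$ by $\omega'=\min(2\omega,1)$. Then $\psi(\omega)-\psi(\omega')\ge(\omega-1)^2/8$. Indeed, the difference equals $\log2-\omega$ for $\omega\le1/2$ and $\psi(\omega)$ for $1/2\le\omega\le4$. Since $\Omega'\le2\Omega$, (A.1) gives
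$$J_*\le J\Big(\frac\kappa{4\lambda},\Omega'\Big)\le\frac qn\sum_{j\in S}\psi(\kappa_j)+\gamma\log(4\lambda)+\operatorname{tr}\psi(\Omega)-\tfrac18\|\Omega-I\|_F^2+\tfrac12Q_T .$$
The right side is at most $\mathcal D_T-V_T/8+C$. ∎

**Lemma 3.** *With $P_0$-probability tending to one, the following hold uniformly over admissible $T$, all $g$, and all positive definite $\Omega\le4I$:*
$$\|E^\top E/n-I\|=o(1),\qquad\|P_TE\|=o(\sqrt n),$$
$$\Big|\frac2n\log\frac{f_0}{f_T}-\mathcal D_T\Big|\le o(1)(1+V_T)+\frac{\sqrt{qV_T}\operatorname{tr}H_T}n .$$

*Proof.* The first line follows from (G2) and a union bound, since $m\log p+q\prec n$. For the second, put
$$e=\operatorname{vec}E,\qquad F=\Omega\otimes A_T-I,\qquad z=\sqrt n(\Omega\otimes A_T)\operatorname{vec}M.$$
Direct calculation gives
$$2\log(f_0/f_T)=n\mathcal D_T-\operatorname{tr}(\Omega-I)\operatorname{tr}H_T+\{e^\top Fe-\operatorname{tr}F+2z^\top e\}.$$
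Here $|\operatorname{tr}(\Omega-I)|\le\sqrt{qV_T}$ and $\|F\|\le3$. Writing $F=(\Omega-I)\otimes A_T-I\otimes H_T$ shows that $\|F\|_F^2+\|z\|^2\le4nV_T$. By (G1), the term in braces is at most $C(\sqrt{nV_Tt}+t)$ in absolute value, except with probability $4e^{-t}$.

To make this uniform, note that $A_Tx_T=x_T(I+D_Tx_T^\top x_T)^{-1}$. By (A.3), $\|A_Tx_j\|\le C\kappa_j$ for $j\in T$. Hence $\partial A_T/\partial\kappa_j=\kappa_j^{-2}A_Tx_jx_j^\top A_T$ is bounded. Since $\|M\|\le n^C$, both $V_T$ and the term in braces are $n^C$-Lipschitz in $(\kappa_T,\Omega)$ on the event $\|E\|^2\le2n$.

Take nets of sufficiently small polynomial mesh, one for each $T$. The logarithm of their total size is at most $C(m\log p+q^2\log n)\prec n$. A union bound with $t$ equal to twice this quantity finishes the proof. ∎

The last lemma takes a majority vote among the step-down statistics of Roy (1958).

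**Lemma 4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\mathcal U\subset\mathbb R^n$ be a subspace of dimension $s+d$ containing the columns of $x_S$. Suppose that $s+d+q\le n/2$ and $C_0\sqrt d\le h\le d$. Then there is a test of $P_0$ with both error probabilities at most $e^{-c_0qh^2/d}$ against all centered matrix normal laws with arbitrary column covariance $\Sigma$ and with row covariance $K$ satisfying*
$$K\ge I,\qquad\operatorname{range}(K-I)\subseteq\mathcal U,\qquad\operatorname{tr}(I-K^{-1})\ge h+s+q .$$

*Proof.* Let $Y^{(l)}$ be the $l$th column of $Y$. Let $\mathcal V_l$ be spanned by the columns of $x_S$ and by $Y^{(1)},\dots,Y^{(l-1)}$, and let $\mathcal U_l=\mathcal U+\mathcal V_l$. Almost surely, $\mathcal U_l\cap\mathcal V_l^\perp$ has dimension $d$, and $\mathcal U_l^\perp$ has dimension $n_l=n-s-d-l+1\ge d$. Define
$$F_l=\frac{\|P_{\mathcal U_l\cap\mathcal V_l^\perp}Y^{(l)}\|^2/d}{\|P_{\mathcal U_l^\perp}Y^{(l)}\|^2/n_l}.$$
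Reject $P_0$ if $F_l>1+h/(2d)$ for at least half of the indices $l\le q$.

Under $P_0$, given the earlier columns, the two squared norms are $\chi^2_d$ and $\chi^2_{n_l}$.

Under an alternative, $Y=Y'U$, where $U$ is the upper triangular Cholesky factor of $\Sigma$ and $Y'$ has independent $\mathcal N(0,K)$ columns. The statistics $F_l$ are the same for $Y$ and $Y'$, so we may take $\Sigma=I$. Given the earlier columns, the squared norm in the denominator is again $\chi^2_{n_l}$.

For the numerator, put $H=I-K^{-1}$, so that $K\ge I+H$. The compression of $H$ to $\mathcal U_l\cap\mathcal V_l^\perp$ has eigenvalues in $[0,1]$ and trace at least $\operatorname{tr}H-\dim\mathcal V_l\ge h$. The squared norm therefore stochastically dominates $\sum_{i\le d}(1+h_i)Z_i^2$, where the $Z_i$ are independent standard normal, $0\le h_i\le1$ and $\sum_ih_i=h$.

In either case, $F_l$ falls on the correct side of $1+h/(2d)$ unless one of these normalized sums differs from its mean by more than $h/(8d)$. By (G1), this has conditional probability at most $8e^{-ch^2/d}$. The majority is therefore wrong with probability at most $2^q(8e^{-ch^2/d})^{q/2}$, which is at most $e^{-c_0qh^2/d}$ when $C_0$ is large. ∎
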